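\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}

\title{A repeated Fragile multi-CPR Game:\\ an exponential law for the loss of identical patient players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Fragile multi-CPR Game, $n$ prospect-theoretic players divide their endowments among $m$ common-pool resources, which fail independently with probabilities that grow with their use. A large population that plays once wastes almost all of the attainable welfare. We determine how much can be recovered when the game is repeated and only the failures are observed. We assume identical players with sensitivity exponent less than one, constant rates of return and smooth convex failure probabilities. We consider perfect public equilibria when $n$ is large in terms of $m$, and we allow the discount factor to depend on $n$. With one resource the tragedy of the commons is total, however patient the players are. With $m$ copies of that resource, the least fraction of the optimal welfare that must be lost lies between constant multiples of $e^{-50m}$ and $2^{-m}$. Randomization is essential for this rate, since in pure strategies the least loss has order $1/m$. Our equilibria are policed by a player who cannot profit from sabotage, because it would take more than her whole endowment.
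\end{abstract}

\section{Prologue, related work and main results}

This article is about the circumstances in which a large community can avoid the tragedy of the commons~\cite{Hardin} without an outside authority. The community shares common-pool resources (CPRs) that may fail when overused. Hota, Garg and Sundaram~\cite{Hota} studied one such resource with prospect-theoretic users. Pelekis, Promponas, Alvarado, Tsiropoulou and Papavassiliou~\cite{Pelekis} introduced the version with several resources, called the \emph{Fragile multi-CPR Game}. They noticed that it has a feature which the game with one resource lacks: a best response may use up the whole endowment of a player. Such a response is said to be of \emph{Type~II}.

Both papers treat a single round of play. Commons regenerate, however, and communities that manage them well do so through long-term interaction~\cite{Ostrom}. We therefore repeat the game, and let the players see which resources failed but not who used them. A failure then points at nobody in particular. Thus the identifiability hypothesis of the folk theorem of Fudenberg, Levine and Maskin~\cite{FLM} does not hold, and Radner, Myerson and Maskin~\cite{RMM} showed that inefficiency can survive unlimited patience in such situations.

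Contact in several markets is known to help. Matsushima~\cite{Matsushima} proved that two firms approach efficiency as the number $m$ of markets grows. For two firms with binary actions and signals, Kobayashi and Ohta~\cite{KO} found the best strongly symmetric pure equilibrium. For patient firms it loses as much as would be lost in one market, which is a fraction of order $1/m$. Both results reuse a single collective punishment for many markets, as in~\cite{AMP}. Collective punishments work poorly in large groups. We refer to Sugaya and Wolitzky~\cite{SW} for this, and for a folk theorem with many players under player-level noise and an identification condition.

We show that for many identical players the loss in the best public equilibrium is exponentially small in the number of identical resources, and no smaller. The bounds do not deteriorate as the population grows. The constructions rest on investments of Type~II, which in~\cite{Pelekis} are the obstacle to a proof of uniqueness.

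\subsection{Fragile multi-CPR game}

Write $[n]=\{1,\dots,n\}$, let $|\cdot|$ be the $\ell_1$ norm, and let $C_m=\{x\in[0,1]^m:|x|\le1\}$. Player $i\in[n]$ chooses $x_i=(x_{i1},\dots,x_{im})\in C_m$. The \emph{load} of the $j$-th CPR is $X_j=\sum_i x_{ij}$. Given the loads, the CPRs fail independently, the $j$-th with probability $p_j(X_j)$. We set $\eta_j=1$ if it fails and $\eta_j=0$ otherwise. Player $i$ receives from it utility $-kx_{ij}^a$ in the first case and $(c_jx_{ij})^a$ in the second. Her expected utility is
\[
u_i=\sum_{j\in[m]}x_{ij}^aF_j(X_j),\qquad\text{where}\quad F_j=c_j^a(1-p_j)-kp_j .
\]
The following is assumed throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item All players have the same parameters $a\in(0,1)$ and $k>0$.
\item The rate of return of the $j$-th CPR is a constant $1+c_j>1$.
\item $p_j(0)=0$, and $p_j(X)=1$ for $X\ge1$. On $[0,1]$ the function $p_j$ is convex and twice continuously differentiable, and $p_j'>0$ on $(0,1]$.
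\end{enumerate}
\end{assumption}

This is the example with constant returns from~\cite{Pelekis}, for identical players. Let $\omega_j\in(0,1)$ be the zero of $F_j$. The function $X^aF_j(X)$ has negative second derivative on $(0,\omega_j)$, so it has a unique maximizer $y_j\in(0,\omega_j)$. Put
\[
\phi_j=y_j^aF_j(y_j),\qquad \Phi=\sum_{j}\phi_j,\qquad \gamma=\min\Big\{1,\frac{a}{\max_j\omega_j}\Big\}\in[a,1].
\]
We always take $n>m$. Since $\sum_ix_{ij}^a\le n^{1-a}X_j^a$, the \emph{welfare} $\sum_iu_i$ is at most $n^{1-a}\Phi$, with equality when $x_{ij}=y_j/n$. In other words, $\phi_j/\Phi$ is the share of the $j$-th CPR in the optimal welfare. Pure equilibria of the one-shot game attain only a fraction $O(1/n)$ of the optimum (see Remark~\ref{rem:static}).

\subsection{Repeated Fragile multi-CPR game}

Now let the game be played in rounds $r=0,1,2,\dots$, with endowments and CPRs renewed in every round. Investments are private, and the vector $\eta\in\{0,1\}^m$ is announced after each round. The payoff of a player is the expectation of $(1-\delta)\sum_r\delta^ru_i^{(r)}$, where $\delta\in(0,1)$. There are no side payments, messages or correlating devices.

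\begin{definition}[PPE]
A \emph{public strategy} assigns a probability distribution on $C_m$ to each finite history of announcements. It is \emph{pure} if all these distributions are point masses. A \emph{perfect public equilibrium} is a profile of public strategies that is a Nash equilibrium after every such history. Its \emph{welfare} $W$ is the sum of its payoffs, and its \emph{loss} is $1-W/(n^{1-a}\Phi)$.
\end{definition}

With one CPR, repetition does not rescue a large population.

\begin{theorem}\label{thm:one}
Let $m=1$ and let Assumption~\ref{ass} hold. There is a sequence $\eps_n\to0$ such that, for every $\delta$, every PPE with $n$ players has loss at least $1-\eps_n$. If $p_1'(0)>0$, one can take $\eps_n=O(1/n)$.
\end{theorem}

A second CPR changes this. By giving up one resource, the players can save all the others.

\begin{theorem}\label{thm:pure}
Let $m\ge2$, let Assumption~\ref{ass} hold, and number the CPRs so that $\phi_m=\min_j\phi_j$. For every $\eps>0$ and all sufficiently large $n$:
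\begin{enumerate}
\item For all $\delta$ close enough to $1$, some pure PPE has loss at most $\phi_m/\Phi+\eps$.
\item For every $\delta$, every pure PPE has loss at least $\gamma\phi_m/\Phi-\eps$.
\item For every $\delta$, every pure PPE that prescribes $|x_i|<1$ to all players after all histories has loss at least $1-\eps$.
\end{enumerate}
\end{theorem}

The first two bounds agree when $\omega_j\le a$ for all $j$. For identical CPRs they place the least loss between $a/m$ and $1/m$, up to $\eps$. The third statement says that pure equilibria need investments of Type~II. Our main result is that randomization reduces the loss exponentially.

\begin{theorem}\label{thm:main}
Fix $a$, $k$ and one CPR satisfying Assumption~\ref{ass}. There are constants $K_1,K_2>0$ such that, for every $m\ge1$ and all sufficiently large $n$, the game with $m$ copies of this CPR has the following properties.
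\begin{enumerate}
\item For all $\delta$ close enough to $1$, some PPE has loss at most $K_2\,2^{-m}$.
\item For every $\delta$, every PPE has loss at least $K_1e^{-50m}$.
\end{enumerate}
\end{theorem}

The threshold on $n$ depends on $m$, and the threshold on $\delta$ depends on $n$. The equilibria we construct give all players the same payoff. Neither base in Theorem~\ref{thm:main} depends on the resource or on the preferences, which suggests the following.

\begin{conjecture}\label{conj}
In the setting of Theorem~\ref{thm:main}, let $\mathcal L(m,n)$ be the infimum of the loss over all $\delta$ and all PPE. Then $(\limsup_n\mathcal L(m,n))^{1/m}$ converges, as $m\to\infty$, to an absolute constant.
\end{conjecture}

\subsection{Brief outline of the proofs of main results}

Patient players can use future payoffs in place of fines. We pass between equilibria and one-shot games with fines by the method of Abreu, Pearce and Stacchetti~\cite{APS}, Fudenberg and Levine~\cite{FL} and~\cite{FLM}. Since our action sets are infinite, we include the two short proofs that are needed.

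Fines large enough to restrain $n$ players would cost more than the commons is worth if they were thrown away. Someone must collect them, like the budget breaker of Holmstr\"om~\cite{Holmstrom}. We call her the \emph{warden}. The difficulty is that she gains from failures and can cause them by investing. A warden who has spent her endowment cannot invest more. With one CPR she has then destroyed it, whereas with several she can be made to spend it on the least valuable one.

In Theorem~\ref{thm:main} the warden makes a large investment only with small probability. The idea of a rare extreme action is due to Legros and Matthews~\cite{LM}, who used it in partnerships with deterministic output, where it makes the loss arbitrarily small. Here the signal is noisy, and every player can try to frame the warden. We pay her by a polynomial of degree $m$ in the failures. Its expectation is non-positive at every load that she can create alone, and it grows by a factor of order $2^m$ when a second endowment is added to hers. The lower bound comes from the fact that multilinear polynomials cannot grow much faster.

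\subsection{Organization}

Section~\ref{sec:utility} collects properties of the utility function, and Section~\ref{sec:schemes} reduces the repeated game to one-shot games with fines. Theorems~\ref{thm:one} and~\ref{thm:pure} are proved in Sections~\ref{sec:one} and~\ref{sec:pure}. Section~\ref{sec:aux} introduces the polynomial, and Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorem~\ref{thm:main}. Section~\ref{sec:end} lists open problems.

\section{Concavity of utility and the one-shot game}\label{sec:utility}

The marginal utility of a player who invests $x>0$ in the $j$-th CPR, at load $X<1$, is
\[
\mu_j(x,X)=ax^{a-1}F_j(X)+x^aF_j'(X).
\]
Since $aF_j(X)+XF_j'(X)\ge0$ for $X\le y_j$, we have
\begin{equation}\label{eq:pos}
\mu_j(x,X)>0\qquad\text{for }0<x<X\le y_j .
\end{equation}

\begin{lemma}\label{lem:fine}
Let $Y,\beta,\kappa\ge0$ and $0<x_0<\omega_j-Y$. If $\mu_j(x_0,x_0+Y)=\beta p_j'(x_0+Y)+\kappa$, then $x_0$ maximizes $x^aF_j(x+Y)-\beta p_j(x+Y)-\kappa x$ over $x\ge0$.
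\end{lemma}
\begin{proof}
The function is concave on $[0,\omega_j-Y]$, as in~\cite[Lemma~1]{Hota}. It is stationary at $x_0$, and it is non-increasing beyond $\omega_j-Y$.
\end{proof}

In other words, an investment with non-negative marginal utility is made optimal by a fine of $\mu_j/p_j'$ upon failure. We call this the \emph{linear fine}.

\begin{lemma}\label{lem:static}
Let $s\ge1$ and $d\in\prod_j[0,\omega_j)$. There is $z\in C_m$, with $z_j>0$ and $sz_j+d_j<\omega_j$ for all $j$, that is a best response when the other players contribute the loads $(s-1)z+d$. In particular, the one-shot game has a symmetric pure equilibrium, in which each utility is positive and $O(n^{-1-a})$.
\end{lemma}
\begin{proof}
On $(0,(\omega_j-d_j)/s]$ the function $x\mapsto\mu_j(x,sx+d_j)$ decreases strictly from $+\infty$ to a negative value. So it takes each value $\kappa\ge0$ at one point $z_j(\kappa)$, which is continuous in $\kappa$ and tends to $0$ as $\kappa\to\infty$. Take $\kappa=0$ if $|z(0)|\le1$, and otherwise take $\kappa$ with $|z(\kappa)|=1$. By Lemma~\ref{lem:fine}, $z(\kappa)$ is a best response. If $s=n$ and $d=0$, then $z_j\le1/n$ and $\kappa=0$. Hence $aF_j(nz_j)=z_j|F_j'(nz_j)|=O(1/n)$.
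\end{proof}

\begin{remark}\label{rem:static}
In any pure one-shot equilibrium $X_j\le\omega_j$ for all $j$, so some player invests at most $m/n<1$ in total. She cannot gain by investing more, which gives $aF_j(X_j)\le\frac mn|F_j'(X_j)|$ for all $j$. The welfare is thus a fraction $O(1/n)$ of the optimum.
\end{remark}

The next lemma measures the damage done by one large investment.

\begin{lemma}\label{lem:large}
For every profile and all $i,j$, we have $\sum_lx_{lj}^aF_j(X_j)\le c_j^a+n^{1-a}\phi_j(1-\gamma x_{ij})$.
\end{lemma}
\begin{proof}
This is clear if $X_j\ge\omega_j$. Otherwise $X_j-x_{ij}\le X_j(1-x_{ij}/\omega_j)$, so the left side is at most
\[
c_j^a+n^{1-a}(X_j-x_{ij})^aF_j(X_j)\le c_j^a+n^{1-a}\phi_j(1-x_{ij}/\omega_j)^a .
\]
Finally, $(1-x_{ij}/\omega_j)^a\le1-ax_{ij}/\omega_j\le1-\gamma x_{ij}$.
\end{proof}

\section{Schemes and their scores}\label{sec:schemes}

\begin{definition}
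Let $\lambda\in\R^n\setminus\{0\}$. A \emph{$\lambda$-scheme} consists of a profile $\alpha$ of independent mixed investments and of transfers $t:\{0,1\}^m\to\R^n$ such that
\begin{enumerate}
\item $\alpha$ is a Nash equilibrium of the one-shot game with payoffs $u_i+\E t_i(\eta)$, and
\item $\lambda\cdot t(\eta)\le0$ for every $\eta$.
\end{enumerate}
Its \emph{score} is $\lambda\cdot(u(\alpha)+\E_\alpha t)$. The scheme is \emph{pure} if $\alpha$ is pure.
\end{definition}

We call $\lambda_i$ the \emph{weight} of player $i$ and write $\Lambda=\sum_i\lambda_i$. For a $\one$-scheme, where $\one=(1,\dots,1)$, we write $D=-\sum_it_i\ge0$. Its score is the expected welfare minus $\E D$.

\begin{lemma}[cf.~\cite{FL}]\label{lem:nec}
Fix $n$ and $\delta$. Consider a non-empty family of PPE that contains the continuations of its members, and let $W$ be the supremum of their welfares. For every $W'<W$ there is a $\one$-scheme with score greater than $W'$ whose profile is played in the first round by a member of the family.
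\end{lemma}
\begin{proof}
Take a member with welfare greater than $W-(1-\delta)(W-W')$. Let $\alpha$ be its first profile and $w(\eta)$ its continuation payoffs. Put $t_i=\frac{\delta}{1-\delta}(w_i-W/n)$. Then $(\alpha,t)$ is a $\one$-scheme, and its score is $(\text{welfare}-\delta W)/(1-\delta)>W'$.
\end{proof}

\begin{lemma}[cf.~\cite{FL,FLM}]\label{lem:suf}
Let $v\in\R^n$. Suppose that for every $\lambda\ne0$ some $\lambda$-scheme has score greater than $\lambda\cdot v$. Then $v$ is the payoff vector of a PPE for all $\delta$ close enough to $1$. If the schemes are pure, so is the PPE.
\end{lemma}
\begin{proof}
Associate with a scheme the vectors $g(\eta)=u(\alpha)+\E_\alpha t-t(\eta)$. The given $\lambda$-scheme satisfies $\lambda\cdot(g(\eta)-v)>0$ for all $\eta$, which is an open condition on $\lambda$. By compactness there are finitely many schemes and an $r>0$ such that, for each Euclidean unit vector $\lambda$, one of them satisfies $\lambda\cdot(g(\eta)-v)\ge2r$ for all $\eta$.

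Let $w=v+\rho\lambda$, with $0\le\rho\le r$, be a point of the Euclidean ball of radius $r$ about $v$. Take the scheme that goes with $\lambda$, and put $w'(\eta)=w+\eps(w-g(\eta))$, where $\eps=(1-\delta)/\delta$. For a constant $C$ independent of $w$, $\eta$ and $\delta$,
\[
\|w'(\eta)-v\|_2^2\le\rho^2-2\eps\rho r+C\eps^2 .
\]
The right side is convex in $\rho$, and for small $\eps$ it is at most $r^2$ at $\rho=0$ and at $\rho=r$. So $w'(\eta)$ stays in the ball.

Start in state $v$. In state $w$ play $\alpha$ and move to state $w'(\eta)$. For any investment $x$ of player $i$ against $\alpha_{-i}$,
\[
(1-\delta)u_i(x,\alpha_{-i})+\delta\,\E w_i'=w_i+(1-\delta)\big[u_i(x,\alpha_{-i})+\E_{x,\alpha_{-i}}t_i-u_i(\alpha)-\E_\alpha t_i\big]\le w_i ,
\]
with equality when she plays $\alpha_i$. Iterate this, using that the states are bounded. From state $w$, compliance pays $w_i$ and no strategy pays more.
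\end{proof}

Only one kind of weight vector requires a warden.

\begin{lemma}\label{lem:red}
Let $0<\psi<\Phi$. Suppose there is $s_0$ such that, whenever $n\ge s\ge s_0$ and $\lambda\in\R^n_{\ge0}$ has exactly $s$ positive coordinates, some $\lambda$-scheme has score greater than $\psi s^{-a}\Lambda$. Then, for all large $n$ and all $\delta$ close enough to $1$, some PPE pays $\psi n^{-a}$ to every player, and so has loss $1-\psi/\Phi$. If the schemes are pure, so is the PPE.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:suf} we need a score greater than $\psi n^{-a}\Lambda$ for each $\lambda\neq0$. The hypothesis leaves four cases, in each of which we give a pure scheme.

\emph{Case 1: $\Lambda<0$.} Use the equilibrium of Lemma~\ref{lem:static} and no transfers. Its utilities are less than $\psi n^{-a}$ for large $n$.

\emph{Case 2: $\Lambda=0$.} Number the players so that $\lambda_1\le\dots\le\lambda_n$. Then $\lambda_1+\dots+\lambda_m<0$. Player $j\le m$ invests $1$ in the $j$-th CPR, and the other players invest nothing. If the $j$-th CPR survives, player $j$ pays $M$, and a fixed player $i\ne j$ with $\lambda_i\ne0$ receives $M\lambda_j/\lambda_i$. Thus $\lambda\cdot t=0$. Only player $j$ can make the $j$-th CPR survive, so anybody else loses by investing in it. If player $j$ invests $x$ in it, then $p_j(x)\le x$ shows that she obtains from it at most $x^aF_j(x)-M(1-x)$. For large $M$ this is at most $-k$, because $x^aF_j(x)$ is bounded and is Lipschitz near $1$. So we have a scheme, and its score is $-k(\lambda_1+\dots+\lambda_m)>0$.

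\emph{Case 3: $\Lambda>0$ and some weight is negative.} Write $\Lambda=\Lambda^+-\Lambda^-$, where $\Lambda^+$ is the sum of the positive weights. In the $j$-th CPR, let the players of positive weight invest $y_j/n$ and the others $z_j\in(0,y_j/n]$. Then $X_j\le y_j$. By~\eqref{eq:pos}, these investments are enforced by positive linear fines $\beta_j^+$ and $\beta_j^-$. The two fines are equal at $z_j=y_j/n$. As $z_j\to0$, the first stays bounded and the second tends to infinity. So we can choose $z_j$ with $\Lambda^+\beta_j^+=\Lambda^-\beta_j^-$. Then $\lambda\cdot t=0$, and the score is
\[
\sum_jF_j(X_j)\big(\Lambda^+(y_j/n)^a-\Lambda^-z_j^a\big)\ge\Phi n^{-a}\Lambda .
\]

\emph{Case 4: $\lambda\ge0$ has $s<s_0$ positive coordinates.} Each player of weight zero invests $y_j/(n-s)$ in the $j$-th CPR. The others play the vector of Lemma~\ref{lem:static} for $d=(y_1,\dots,y_m)$ and have no transfers. For large $n$ the investments of the former are feasible and have positive marginal utility, so linear fines enforce them. Again $\lambda\cdot t=0$. The score is $\Lambda$ times a positive number that depends on $s$ but not on $n$, which suffices for large $n$.
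\end{proof}

Both constructions below use the following notation. Let $\lambda\ge0$ have $s\ge m+2$ positive coordinates. The \emph{warden} $\ell$ is a player of least positive weight, so $\lambda_\ell\le\Lambda/s$. Each other player has a \emph{share} $h_i$. If $s=n$, all shares equal $1/(s-1)$. If $s<n$, the share is $1/s$ for positive weight and $1/(s(n-s))$ for zero weight. In both cases the shares add up to $1$, each is at most $1/(s-1)$, and the players of positive weight have a common share $h\ge1/s$.

\section{Proof of Theorem~\ref{thm:one}: a single CPR}\label{sec:one}

We drop the index $j$. By Lemma~\ref{lem:nec} it suffices to bound the score of a $\one$-scheme, and we may assume that the score is positive. Put
\[
\bar X=\E X,\qquad \bar p=\E p(X),\qquad \bar F=\E F(X),\qquad A=n^{1-a}\bar X^a .
\]
By independence, $\E[F(X)\mid x_i]$ is non-increasing in $x_i$. Chebyshev's association inequality gives $u_i\le\bar F\,\E x_i^a$. Hence $\bar F>0$ and $\bar X>0$, and by Jensen's inequality the score is at most $A\bar F-\E D$. In particular $\bar p\,D(1)\le Ac^a$.

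Let $L$ be a Lipschitz constant for both $p$ and $F$. We have $\E(1-X)^+\le\E\prod_i(1-x_i)\le e^{-\bar X}$. Since $\bar F>0$, it follows that $k/(c^a+k)<1-\bar p\le Le^{-\bar X}$. So $\bar X$ is bounded by a constant. Convexity also gives $\bar p\ge p(\E\min\{X,1\})\ge p(1-e^{-\bar X})$.

Let player $i$ replace $x_i$ by $\min\{x_i+\eps,1\}$. Whoever she is, and whether or not the cap is reached, the probability of failure becomes $p(X+\eps)$. Her utility becomes at least $\E(x_i+\eps)^aF(X+\eps)$. The function $(x+\eps)^a-x^a$ is decreasing and convex. By the inequalities of Chebyshev and Jensen, the gains in utility from these $n$ separate deviations add up to at least
\[
n\bar F\big[(\bar X/n+\eps)^a-(\bar X/n)^a\big]-L\eps\, n(\bar X/n+\eps)^a .
\]
The losses in transfers add up to $(D(1)-D(0))(\E p(X+\eps)-\bar p)\le D(1)L\eps$. No deviation is profitable. Dividing by $\eps$ and letting $\eps\to0$, we obtain
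\[
an\bar FA/\bar X-LA\le LD(1)\le LAc^a/\bar p .
\]
Thus $\bar F\le C\bar X/(n\bar p)$ for a constant $C$, and the score is at most
\[
n^{1-a}\,\bar X^a\min\Big\{c^a,\ \frac{C\bar X}{n\,p(1-e^{-\bar X})}\Big\}.
\]
This is $o(n^{1-a})$ uniformly for bounded $\bar X$, and it is $O(n^{-a})$ if $p'(0)>0$. \qed

\section{Proof of Theorem~\ref{thm:pure}: pure strategies}\label{sec:pure}

\begin{proof}[Proof of statements 2 and 3]
Consider a pure $\one$-scheme with positive score. Then $\E D\le n^{1-a}\Phi$. If $|x_i|=1$ for some $i$, Lemma~\ref{lem:large} bounds the score by $\sum_jc_j^a+n^{1-a}(\Phi-\gamma\phi_m)$.

Suppose that $|x_i|<1$ for all $i$, and take $j$ with $0<X_j<\omega_j$. Every player can raise $x_{ij}$. The marginal utility at zero is infinite, so $x_{ij}>0$ for all $i$. Adding the first order conditions gives
\[
\sum_i\mu_j(x_{ij},X_j)\le p_j'(X_j)\big(\E[D\mid\eta_j=1]-\E[D\mid\eta_j=0]\big)\le\frac{p_j'(X_j)}{p_j(X_j)}\,n^{1-a}\Phi .
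\]
By Jensen's inequality the left side is at least $n^{1-a}\big(anX_j^{a-1}F_j(X_j)+X_j^aF_j'(X_j)\big)$. Hence, for a constant $C$,
\[
X_j^aF_j(X_j)\le\min\big\{c_j^aX_j^a,\ C/(np_j(X_j))\big\},
\]
which tends to $0$ uniformly in $X_j$. The remaining CPRs contribute no positive welfare, so the score is $o(n^{1-a})$. Both statements now follow from Lemma~\ref{lem:nec}.
\end{proof}

\begin{proof}[Proof of statement 1]
We verify the hypothesis of Lemma~\ref{lem:red}, with pure schemes, for any $0<\psi<\Phi-\phi_m$. Fix $n$ and $\lambda$. The scheme depends on a parameter $\kappa\to\infty$, and constants may depend on everything except $\kappa$.

Player $i\ne\ell$ invests $h_iy_j$ in each CPR $j<m$ and nothing in the last one. For $j<m$ define
\[
\beta_{ij}(e)=\frac{\mu_j(h_iy_j,y_j+e)}{p_j'(y_j+e)},\qquad \Gamma_j(e)=\frac1{\lambda_\ell}\sum_{i\ne\ell}\lambda_i\beta_{ij}(e).
\]
By~\eqref{eq:pos} these functions are positive on an interval $[0,e_0]$ with $y_j+e_0<\omega_j$. For large $\kappa$ the equation
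\[
\mu_j(e,y_j+e)+\Gamma_j(e)p_j'(y_j+e)=\kappa
\]
has a solution $e_j\in(0,e_0]$, since its left side is continuous and has order $e^{a-1}$ near $0$. For the same reason $e_j\to0$ and $\kappa e_j\to0$. The warden invests $e_j$ in CPR $j<m$ and $e_m=1-\sum_{j<m}e_j$ in the last one. Define $M$ by $\mu_m(e_m,e_m)+Mp_m'(e_m)=\kappa$, so that $M/\kappa\to1/p_m'(1)$. The transfers are
\[
t_i=-\sum_{j<m}\beta_{ij}(e_j)\eta_j\quad(i\ne\ell),\qquad t_\ell=\sum_{j<m}\Gamma_j(e_j)\eta_j-M(1-\eta_m).
\]
Then $\lambda\cdot t=-\lambda_\ell M(1-\eta_m)\le0$. Each player $i\neq\ell$ plays a best response, by Lemma~\ref{lem:fine} and because $e_m>\omega_m$.

If the warden invests $x$, she obtains
\[
\sum_{j<m}\big[x_j^aF_j(y_j+x_j)+\Gamma_j(e_j)p_j(y_j+x_j)\big]+x_m^aF_m(x_m)-M(1-p_m(x_m)).
\]
All terms but the last are bounded, and $1-p_m(x_m)\ge1-x_m$. Comparison with $x_m=1$ shows that every maximizer has $1-x_m\le C/M$, for a constant $C>0$. In this range the payoff increases strictly with $x_m$, so every maximizer has $|x|=1$. Substitute $x_m=1-\sum_{j<m}x_j$. In the interior of the simplex $\sum_{j<m}x_j\le C/M$, the terms $x_j^aF_j(y_j+x_j)$ contribute to the Hessian a diagonal matrix with entries at most $-C'M^{2-a}$, where $C'>0$. The other terms contribute entries $O(M)$. So for large $\kappa$ the payoff is concave on this simplex. The point $(e_j)_{j<m}$ is interior, as $Me_j\to0$, and it is stationary by construction. Hence it is optimal.

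We have a $\lambda$-scheme. As $\kappa\to\infty$, we have $M(1-p_m(e_m))\to0$, and the score tends to
\[
(\Lambda-\lambda_\ell)h^a(\Phi-\phi_m)-\lambda_\ell k\ \ge\ s^{-a}\Lambda\big[(1-1/s)(\Phi-\phi_m)-ks^{a-1}\big].
\]
The bracket exceeds $\psi$ once $s\ge s_0$, where $s_0$ does not depend on $n$ or $\lambda$.
\end{proof}

\section{Auxiliary functions}\label{sec:aux}

From now on the CPRs are identical, and we drop the index from $c,p,F,\omega,y,\phi$. In this section and the next, $b=1/m$ and $\bb=(b,\dots,b)$. We take $m\ge4$ so large that $y+3b<\omega$ and
\[
\pi_0:=16\,e^{1+2/(1-y)}\,2^{-m}<\tfrac12 .
\]
For $w\ge-y$ put
\[
\sigma(w)=\frac{p(y+w)-p(y)}{p(y+b)-p(y)} .
\]
This function is non-decreasing, is convex up to $1-y$, and has $\sigma(0)=0$ and $\sigma(b)=1$. For a vector $x$ define
\[
P(x)=\prod_j\sigma(x_j),\qquad S(x)=\sum_j\sigma(x_j),\qquad T(x)=\sum_j(\sigma(x_j)-1)\prod_{l\ne j}\sigma(x_l).
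\]
These functions are multilinear in the numbers $p(y+x_j)$. Since the CPRs fail independently, each of them is the expectation, at the loads $y\one+x$, of the function of $\eta$ obtained by replacing $p(y+x_j)$ with $\eta_j$. Notice that
\begin{equation}\label{eq:grad}
T(0)=T(\bb)=0,\qquad\nabla T(0)=0,\qquad\nabla T(\bb)=\sigma'(b)\one .
\end{equation}

\begin{lemma}\label{lem:T1}
For large $m$, every $x\in C_m$ satisfies $\sum_j1/\sigma(x_j)\ge m$, with equality only at $\bb$. Hence $T\le0$ on $C_m$, and $\bb$ is the only zero of $T$ in $C_m$ at which $P>0$.
\end{lemma}
\begin{proof}
We read $1/0$ as $\infty$. For large $m$ we have $2p'(y+w)^2>(p(y+w)-p(y))p''(y+w)$ on $(0,2b]$, so $1/\sigma$ is strictly convex there. On that interval, therefore,
\[
1/\sigma(w)\ge1-\sigma'(b)(w-b),
\]
with equality only at $b$. The inequality is also strict for $w>2b$, because $\sigma'(b)\ge1/b$ makes the right side negative. Sum it over the coordinates of $x$. The last assertion follows from the identity $T=P\cdot(m-\sum_j1/\sigma(x_j))$, valid when $P>0$, and from continuity.
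\end{proof}

The next estimate is the source of the exponential rate.

\begin{lemma}\label{lem:T2}
For every $x\in C_m\setminus\{0\}$ we have $(1-\pi_0)T(x)+\pi_0T(\bb+x)>0$.
\end{lemma}
\begin{proof}
Write $T(\bb+x)=\sum_iT_i$, where $T_i=(\sigma(b+x_i)-1)\prod_{l\ne i}\sigma(b+x_l)\ge0$. Since $T_i>0$ when $x_i>0$, we have $T(\bb+x)>0$. It therefore suffices to prove that $-T(x)\le\pi_0T(\bb+x)$.

Let $\chi=(1-y)/(1-y-b)$, so that $\chi^m\le e^{2/(1-y)}$. For every $w\ge0$,
\begin{equation}\label{eq:ratio}
\sigma(w)\le\chi\,\frac{w}{b+w}\,\sigma(b+w).
\end{equation}
Indeed, this follows from convexity if $b+w\le1-y$, and otherwise $\chi w/(b+w)\ge1$.

Let $I=\{i:x_i\le2b\}$. This set has more than $m/2$ elements, and convexity gives $\sigma(x_i)\le\sigma(b+x_i)-1$ for $i\in I$. Fix $j\in[m]$ and $i\in I\setminus\{j\}$. The function $w/(b+w)$ is increasing and concave, and the $m-2$ coordinates other than $i,j$ have mean at most $1/(m-2)$. By the inequality of arithmetic and geometric means,
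\[
\prod_{l\ne i,j}\frac{x_l}{b+x_l}\le\Big(\frac m{2m-2}\Big)^{m-2}\le4e\,2^{-m}.
\]
Together with~\eqref{eq:ratio} and $\sigma(b+x_j)\ge1$, this gives $\prod_{l\ne j}\sigma(x_l)\le\pi_0T_i/4$. There are at least $m/4$ choices of $i$. Averaging over them, we get $\prod_{l\ne j}\sigma(x_l)\le\pi_0T(\bb+x)/m$. Since $-T(x)\le\sum_j\prod_{l\ne j}\sigma(x_l)$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: construction of equilibria}\label{sec:upper}

Repeating the equilibrium of Lemma~\ref{lem:static} gives loss at most $1$. By enlarging $K_2$ we may thus assume that $m$ is as large as Section~\ref{sec:aux} requires. We verify the hypothesis of Lemma~\ref{lem:red} with $\psi=(1-2\pi_0)m\phi$, which yields loss $2\pi_0$. Throughout this section $m$ is fixed.

First we make the warden indifferent between a very small investment and a large one.

\begin{lemma}\label{lem:warden}
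For all large $M$ there is $\theta\in(0,M^{-1/4})$ such that, with $\widetilde T=T+\theta P-M^{-1/2}S$, the function
\[
\Pi(x)=\sum_jx_j^aF(y+x_j)+M\widetilde T(x)
\]
has two maximizers $A,B$ on $C_m$ that satisfy $A\to0$ and $B\to\bb$ as $M\to\infty$.
\end{lemma}
\begin{proof}
Let $Z_0$ and $Z_1$ be the parts of $C_m$ on which $P\le\frac12$ and $P\ge\frac12$. Let $V_0(\theta)$ and $V_1(\theta)$ be the maxima of $\Pi$ on them. Both are continuous in $\theta$, and $V_0\ge\Pi(0)=0$. The first sum in $\Pi$ is at most $mc^a$, and $T\le0$ by Lemma~\ref{lem:T1}. Since $S$ is bounded away from $0$ on $Z_1$, we have $V_1(0)<0$ for large $M$. At $\theta=M^{-1/4}$,
\[
V_1\ge\Pi(\bb)\ge M^{3/4}-mM^{1/2}>mc^a+\tfrac12M^{3/4}\ge V_0 .
\]
So $V_0=V_1\ge0$ at some intermediate $\theta$. Let $A\in Z_0$ and $B\in Z_1$ attain this value.

From $\Pi(B)\ge0$ we get $T(B)\to0$, so $B\to\bb$ by Lemma~\ref{lem:T1}. On the compact set $Z_0$, which does not contain $\bb$, the function $\sum_j1/\sigma(x_j)-m$ is bounded below by a positive constant. Hence $T+\theta P\le0$ on $Z_0$ for large $M$. Now $\Pi(A)\ge0$ gives $M^{1/2}S(A)\le mc^a$, and so $A\to0$.
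\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, statement 1]
All limits are taken as $s\to\infty$, and are uniform in $n$, in $\lambda$ and in the player.

\emph{The scheme.} Player $i\ne\ell$ invests $h_iy$ in every CPR. Put
\[
\beta_*=\frac{a\,[(1-\pi_0)F(y)+\pi_0F(y+b)]}{\pi_0\sigma'(b)},\qquad
\beta=\beta_*(hy)^{a-1},\qquad M=\frac{\Lambda-\lambda_\ell}{\lambda_\ell}\,\beta .
\]
Then $M\ge(s-1)\beta_*\to\infty$. Take $\widetilde T$, $A$ and $B$ from Lemma~\ref{lem:warden}. The warden picks $B$ with a probability $\pi$ and $A$ otherwise, and permutes the coordinates uniformly at random. Call her investment $\xi$, and put
\[
H(z)=\E\widetilde T(\xi+z),\qquad\bar F(w)=\E F(y+\xi_1+w).
\]
By symmetry all partial derivatives of $H$ at $0$ have the same value, which we call $H'$. We choose $\pi$ so that
\[
a\bar F(0)+hy\bar F'(0)-\beta_*H'=0 .
\]
The left side is affine in $\pi$. By~\eqref{eq:grad} it converges to $a[(1-\pi)F(y)+\pi F(y+b)]-\beta_*\pi\sigma'(b)$, which is strictly decreasing and vanishes at $\pi_0$. So a solution exists for large $s$, and $\pi\to\pi_0$ and $H'\to\pi_0\sigma'(b)$.

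For $i\ne\ell$ define $\beta_i$ by
\begin{equation}\label{eq:foc}
a(h_iy)^{a-1}\bar F(0)+(h_iy)^a\bar F'(0)=\beta_iH' .
\end{equation}
Then $\beta_i(h_iy)^{1-a}\to\beta_*$, and $\beta_i=\beta$ for the players of positive weight. Let $\widehat T(\eta)$ be the function of the failures whose expectation at the loads $y\one+x$ is $\widetilde T(x)$. Set $t_\ell=M\widehat T$, and $t_i=-\beta_i\widehat T$ for $i\neq\ell$. Then $\lambda\cdot t=0$. The payoff of the warden is the symmetric function $\Pi$, so she plays a best response.

Now fix $i\ne\ell$, and write $x_0=h_iy$, which tends to $0$. If this player invests $x=x_0\one+z\in C_m$, she obtains
\[
\sum_jf(x_0+z_j)-\beta_iH(z),\qquad\text{where }f(w)=w^a\bar F(w-x_0).
\]
Equation~\eqref{eq:foc} says that $f'(x_0)=\beta_iH'$. We show that $z=0$ is a global maximizer.

\emph{Small deviations.} Let $-x_0\le z_j\le b$ for all $j$. For large $s$ all loads then lie in $[y/2,y+3b]$, where $p$ is smooth. Hence there is a constant $C$ such that
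\[
H(z)\ge H(0)+H'\sum_jz_j-C\sum_jz_j^2 .
\]
In this range $f''(w)\le-C'w^{a-2}$, where $C'=a(1-a)F(y+3b)>0$. Fix $r\in(0,b]$ with $C'/(8r)\ge2\beta_*C$, and take $s$ so large that $x_0\le r/2$ and $\beta_i\le2\beta_*x_0^{a-1}$. For $-x_0<w\le r$,
\begin{align*}
f(x_0+w)-f(x_0)-f'(x_0)w&=w^2\int_0^1(1-\tau)f''(x_0+\tau w)\,d\tau\\
&\le-w^2\,\frac{x_0}{2r}\,C'(2x_0)^{a-2}\le-\beta_iCw^2 .
\end{align*}
Here we kept only $\tau\le x_0/r$, for which $x_0+\tau w\le2x_0$. The bound extends to $w=-x_0$ by continuity. Summing over the coordinates shows that no deviation with $\max_jz_j\le r$ is profitable.

\emph{Large deviations.} If $\max_jz_j>r$, then $x$ lies in the compact set $\{x\in C_m:\max_jx_j\ge r\}$. Uniformly on $C_m$,
\[
H(x-x_0\one)-H(0)\longrightarrow(1-\pi_0)T(x)+\pi_0T(\bb+x).
\]
By Lemma~\ref{lem:T2} the limit is bounded below by a positive constant on that compact set. Since $\beta_i\to\infty$ while utilities are bounded, these deviations are not profitable either.

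\emph{The score.} We have a $\lambda$-scheme. The utility of the warden is non-negative, because the loads are less than $\omega$. So the score is at least
\[
(\Lambda-\lambda_\ell)\,m(hy)^a\bar F(0)\ge s^{-a}\Lambda\big[(1-\pi_0)m\phi-o(1)\big],
\]
which exceeds $\psi s^{-a}\Lambda$ for large $s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: the lower bound}\label{sec:lower}

In this section $b=1/(2m)$ and $\tau=p(y+b)-p(y)$. Since $p$ is Lipschitz, there is $R=R(m)\ge8$ such that
\begin{equation}\label{eq:R}
1+\frac2\tau\,|p(y+w+d)-p(y+w)|\le e^{Rm|d|}\qquad\text{for }w\in\{0,b\},\ d\ge-y .
\end{equation}
We may and do take $R=8$ for all large $m$. To see this, fix $r>0$ with $y+2r\le1$ and $p'(y+2r)\le2p'(y)$. If $b\le r$, then $\tau\ge p'(y)/(2m)$. So the left side is at most $1+8m|d|$ when $d\le r$. When $d>r$ it is at most $1+4m/p'(y)$, which is less than $e^{8mr}$ for large $m$.

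Let $\eps=K_1e^{-50m}$, where $K_1<1$ is small and does not depend on $m$ or $n$. Suppose that some PPE has loss less than $\eps$. By Lemma~\ref{lem:nec} there is a $\one$-scheme with score greater than $(1-\eps)m\phi n^{1-a}$. We derive a contradiction for large $n$. Let $X$ be the random vector of loads in this scheme, and put
\[
Y=X-y\one,\qquad V=\sum_j\E Y_j^2,\qquad\Delta=e^{Rm|Y|}-1 .
\]
Let $L$ be a Lipschitz constant of $F$. Fix $v_0>0$ with $\sqrt{2v_0}<\min\{y,1-y\}$ and $L\sqrt{v_0}\le F(y)/4$.

\begin{lemma}\label{lem:conc}
If $K_1$ is small enough, then $V\le v_0$ and $\E\Delta\le2^{-m-4}$. If moreover $n$ is large, then $\Pr(|x_i|\le\frac12)\ge\frac12$ for every player $i$.
\end{lemma}
\begin{proof}
The maximum at $y$ is unique and non-degenerate. So $\phi-w^aF(w)^+$ is at least a constant multiple of $\min\{(w-y)^2,1\}$ for all $w\ge0$. The welfare is at most $n^{1-a}\sum_jX_j^aF(X_j)^+$. Hence the numbers $\rho_j=\E\min\{Y_j^2,1\}$ satisfy $\sum_j\rho_j\le Cm\eps$, where $C$ does not depend on $m$ or $n$.

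Let $q=\E Y_j^2$. The variable $Y_j-\E Y_j$ is a sum of independent centred variables bounded by $1$, so its fourth moment is at most $3(\operatorname{Var}Y_j)^2+\operatorname{Var}Y_j$. It follows that $\E Y_j^4\le24q^2+8q$. By the Cauchy--Schwarz inequality,
\[
q^2\le\E\frac{Y_j^2}{1+Y_j^2}\cdot\E(Y_j^2+Y_j^4)\le\rho_j(9q+24q^2).
\]
For small $K_1$ we have $\rho_j\le1/48$, so $q\le18\rho_j$ and $V\le18Cm\eps$. Since $R=8$ for all but finitely many $m$, a single choice of $K_1$ ensures for every $m$ that
\[
V\le v_0,\qquad mV\le e^{-6Rm},\qquad\eps\le a/(8m^2).
\]

Let $\theta=2Rm$ and $\zeta\in\{-1,1\}^m$. Write $\zeta\cdot Y=\E(\zeta\cdot Y)+\sum_iZ_i$, where the variables $Z_i=\zeta\cdot(x_i-\E x_i)$ are independent, centred and bounded by $2$. We have
\[
(\E\,\zeta\cdot Y)^2+\sum_i\E Z_i^2\le\E|Y|^2\le mV\le e^{-3\theta}
\]
and $\E e^{\theta Z_i}\le1+\frac12\theta^2e^{2\theta}\E Z_i^2\le\exp(e^{3\theta}\E Z_i^2)$. Therefore $\E e^{\theta\zeta\cdot Y}\le e^2$. Summing over $\zeta$ gives $\E e^{\theta|Y|}\le2^me^2$. Since $\Delta\le Rm|Y|e^{Rm|Y|}$, the Cauchy--Schwarz inequality yields
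\[
\E\Delta\le Rm\,e^{-3Rm}\,2^{m/2}e\le2^{-m-4}.
\]

Finally, if $|x_i|>\frac12$ then $x_{ij}>1/(2m)$ for some $j$. If this happened with probability greater than $\frac12$, Lemma~\ref{lem:large} would bound the expected welfare by $c^a+(1-a/(4m^2))m\phi n^{1-a}$. For large $n$ this is less than the score.
\end{proof}

For a vector $w$ of loads, let $g_i(w)$ be the expected transfer to player $i$ at the loads $w$, minus her expected transfer at the loads $y\one$. We measure the strength of her incentives by
\[
N_i=\max_{z\in\{0,b\}^m}|g_i(y\one+z)| .
\]
From here on, constants may depend on $m$, but not on $n$ or on the scheme.

\begin{lemma}\label{lem:weak}
For large $n$ we have $\sum_iN_i=O(n)$.
\end{lemma}
\begin{proof}
The function $g_i$ is multilinear in the variables $\sigma_j=(p(w_j)-p(y))/\tau$, and the points $y\one+z$ correspond to the vertices of $\{0,1\}^m$. So $g_i(w)$ is a linear combination of the values at the vertices, and its coefficients form the tensor product of the vectors $(1-\sigma_j,\sigma_j)$. Moving from a vertex by $(d_1,\dots,d_m)$ changes this tensor by at most $\prod_j(1+2|d_j|)-1$ in the $\ell_1$ norm. With~\eqref{eq:R} we obtain
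\begin{equation}\label{eq:interp}
|g_i(X+z)-g_i(y\one+z)|\le N_i\Delta\qquad\text{for }z\in\{0,b\}^m .
\end{equation}

Fix such a $z$, and note that $|z|\le\frac12$. Let player $i$ add $z$ to her investment whenever $|x_i|\le\frac12$. This costs her at most $U=m(c^a+k)$ in utility. By~\eqref{eq:interp}, applied to $z$ and to $0$, it raises her expected transfer by at least
\[
\Pr(|x_i|\le\tfrac12)\,g_i(y\one+z)-2N_i\E\Delta .
\]
The deviation is not profitable, so $g_i(y\one+z)\le2U+4N_i\E\Delta$.

On the other hand, $\sum_ig_i(y\one+z)\ge-\max D$. With probability at least $\frac12$, all loads are within $\sqrt{2v_0}$ of $y$. Hence the probability of each $\eta$ is bounded below by a positive constant. The score is positive, so $\E D\le m\phi n^{1-a}$, and therefore $\max D=O(n^{1-a})$. Using $|g|=2g^+-g$, we get
\[
\sum_i|g_i(y\one+z)|\le O(n)+8\,\E\Delta\sum_iN_i .
\]
Sum this over the $2^m$ choices of $z$. By Lemma~\ref{lem:conc} the result is $\sum_iN_i\le O(n)+\frac12\sum_iN_i$.
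\end{proof}

In other words, a typical player faces bounded fines. These cannot restrain a player whose investment is small and whose marginal utility is therefore large.

\begin{proof}[Proof of Theorem~\ref{thm:main}, statement 2]
We have $\sum_i\E|x_i|\le my+\sqrt{mV}=O(1)$. By Lemma~\ref{lem:weak} and Markov's inequality, some player $i$ has both $N_i=O(1)$ and $\E|x_i|=O(1/n)$. Her expected utility is $O(n^{-a})$. By multilinearity, $g_i$ is Lipschitz with a constant $C$ independent of $n$.

Let her invest a fixed amount $w\le\min\{1,F(y)/(4L)\}$ in the first CPR, and nothing else. Her expected transfer falls by at most $C(w+\E|x_i|)$. Her expected utility becomes at least
\[
w^a\,\E F(X_1+w)\ge w^a\big(F(y)-Lw-L\sqrt V\big)\ge\tfrac12w^aF(y).
\]
Hence $\frac12w^aF(y)\le Cw+O(n^{-a})$. Since $a<1$, we can fix $w$ so small that $\frac12w^aF(y)>Cw$. This is a contradiction for large $n$.
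\end{proof}

\section{Concluding remarks and conjectures}\label{sec:end}

The first open problem is to find the base in Conjecture~\ref{conj}. We have not optimized the number $50$. Lemma~\ref{lem:T2} suggests that the answer comes from an extremal problem for multilinear polynomials that are non-positive on a simplex.

Our lower bounds concern public strategies. In other repeated games, private strategies~\cite{KandoriObara} and communication~\cite{Kandori} are known to improve on them, and we do not know whether Theorem~\ref{thm:one} holds for all Nash equilibria. That theorem also uses the normalization of~\cite{Hota,Pelekis}, under which one endowment suffices to destroy one CPR. We have not treated the case $a=1$, nor estimated the patience that our constructions require.

Finally, the game of~\cite{Pelekis} allows the players to differ. The warden construction appears to use their similarity only mildly, but Lemma~\ref{lem:red} would need a new proof.

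\begin{conjecture}
The conclusion of Theorem~\ref{thm:main}, statement~1, remains true when the players have individual loss aversion indices $k_i$ in a fixed compact subset of $(0,\infty)$, and the loss is measured against the optimal welfare of that game.
\end{conjecture}

\end{document}
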